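# Sorting Differentiated Principal Components by Variance Gains Nothing to First Order for Matérn Fields with Generic Anisotropy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partial derivative of a random function can be approximated by its own principal components, which is optimal, or by differentiating the principal components of the function. Grith, Härdle, Kneip and Wagner suggest sorting the differentiated components by the variance they explain. We ask how much of the gap between the two approaches this closes. We consider stationary Matérn fields on $[0,1]^g$, $g\ge2$, smooth enough to have the derivative, and their population expansions with $L\to\infty$ terms. For almost every anisotropy matrix, the ratio of the sorted to the unsorted mean squared error tends to one, and both errors exceed the optimum by an explicit factor. The cause is a quantum ergodicity property of the principal components, which we prove. In contrast, for every anisotropy matrix, a second spectral decomposition of the first $cL$ differentiated components is asymptotically optimal if and only if $c$ reaches an explicit threshold. The effect of sorting remains open for exceptional matrices, including the isotropic one.

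*Keywords:* functional principal component, partial derivatives, dual matrix, Matérn field, quantum ergodicity

*JEL codes:* C14, C38

## 1 Introduction

When the data are surfaces or images, the quantity of interest is often a partial derivative. Functional principal component analysis (FPCA) offers two ways to represent it. One may differentiate the Karhunen-Loève expansion of the observed function, as in Liu and Müller (2009), or expand the derivative itself, as in Dai, Müller and Tao (2018). Grith et al. (2018) develop both for multivariate curves. They favor the former, because its loadings come from undifferentiated data.

Differentiated components are in general neither orthogonal nor ordered by importance. Grith et al. mention two remedies. Their equation (35) gives the variance explained by each differentiated component, so that the components can be sorted. Their Section 2.1 proposes, for a finite-dimensional model, a second spectral decomposition of the differentiated components. Sorting looks especially promising in several variables, since a component that oscillates along one axis contributes little to the derivative along another. For a periodic stationary field and its trigonometric basis, sorting is exactly optimal.

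Earlier comparisons concern the unsorted expansion. Dai, Müller and Tao (2018, equation (7)) note that it explains at most as much variance as the direct expansion. Ali and Nouy (2020) study the Sobolev error of a truncated $L^2$ singular value decomposition, and Rademacher (2026) constructs expansions that are optimal in a Sobolev norm. We know of no asymptotic result for the sorted expansion. Eigenvalue asymptotics do not provide one, because sorting depends on how the derivative norm fluctuates between individual eigenfunctions.

In this paper we analyze both remedies for sufficiently smooth stationary Matérn fields on a cube of dimension at least two. All results concern population quantities as the number of terms grows. For almost every anisotropy matrix, sorting has no first-order effect. Reflections at the boundary mix the directions of oscillation, so that nearly all components with comparable eigenvalues have nearly the same derivative norm. For a first derivative on the square, every nonzero off-diagonal entry of the matrix has this effect. The second spectral decomposition works for every matrix, and we determine the asymptotic number of components that it needs as input.

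Section 2 introduces the model, states the results and relates them to quantum ergodicity. Section 3 evaluates them for a second derivative of a surface, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Four truncations of a derivative

Let $X$ be a centered random function in $L^2([0,1]^g)$ with covariance operator $\Gamma$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Let $\gamma_r$ be any corresponding real orthonormal eigenbasis, with loadings $\delta_r$. For a multi-index $d$ of order $p=|d|\ge1$, put
$$v_r=\lambda_r\|\gamma_r^{(d)}\|^2 .$$
In our model $\sum_r v_r<\infty$, see (11). Hence $X^{(d)}=\sum_r\delta_r\gamma_r^{(d)}$ in mean square.

Let $\lambda_r^{(d)}$ be the eigenvalues of the covariance operator of $X^{(d)}$. With $L$ terms, the mean squared $L^2$ errors of the direct, the differentiated and the sorted expansion are
$$e_L^{\varphi}=\sum_{r>L}\lambda_r^{(d)},\qquad e_L^{\gamma}=\sum_{r>L}v_r,\qquad e_L^{\rm sort}=\min_{\#I=L}\sum_{r\notin I}v_r. \tag{1}$$
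They satisfy $e_L^\varphi\le e_L^{\rm sort}\le e_L^\gamma$.

For $K\ge L$, the fourth approximation keeps $L$ terms of the Karhunen-Loève expansion of $\sum_{r\le K}\delta_r\gamma_r^{(d)}$. We denote its error by $e_{L,K}$, so that $e_{L,L}=e_L^\gamma$ and $e_{L,\infty}=e_L^\varphi$.

All four errors are determined by the population dual matrix
$$M_{rr'}=(\lambda_r\lambda_{r'})^{1/2}\langle\gamma_r^{(d)},\gamma_{r'}^{(d)}\rangle ,$$
which we regard as an operator through the basis $\gamma_r$. Its diagonal is $(v_r)$ and its nonzero eigenvalues are the $\lambda_r^{(d)}$. Let $\Pi_K$ be the projection on the first $K$ eigenfunctions, and let $l_j(\cdot)$ denote the $j$-th largest eigenvalue. Since the loadings are uncorrelated, Ky Fan's maximum principle gives
$$e_{L,K}=\sum_{r>K}v_r+\sum_{j>L}l_j(\Pi_KM\Pi_K)=\operatorname{tr}M-\max_{0\le\rho\le\Pi_K,\ \operatorname{tr}\rho\le L}\operatorname{tr}(\rho M). \tag{2}$$
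Sorting corresponds to $K=\infty$ with $\rho$ restricted to diagonal matrices.

### 2.2 The model

Let $g\ge2$, and let $X$ have the covariance function
$$\sigma(t,t')=(2\pi)^{-g}\int_{\mathbb R^g}e^{i(t-t')^\top\xi}\,(\kappa^2+\xi^\top H\xi)^{-\alpha}\,d\xi . \tag{3}$$
Here $\kappa>0$, the anisotropy matrix $H$ is symmetric positive definite, and $\alpha>p+g/2$. The last condition says that $X^{(d)}$ exists in mean square. With $b_g$ the volume of the unit ball, define
$$q=\frac{g}{2(\alpha-p)}\in(0,1),\qquad \beta=\frac1q-1,\qquad V=\frac{b_g}{(2\pi)^g\sqrt{\det H}},\qquad R_L=\frac{V^{1/q}}{\beta}L^{-\beta}.$$

The derivative weights a direction $\omega$ on the unit sphere by
$$w(\omega)=m(\omega)^2,\qquad m(\eta)=\prod_{j=1}^g(H^{-1/2}\eta)_j^{d_j}. \tag{4}$$
We write $d\omega$ for the uniform probability on the sphere and $[u]_q=(\int u^q\,d\omega)^{1/q}$. The function $w$ is positive almost everywhere and vanishes on a hyperplane. It is therefore not constant, and $[w]_q<[w]_1$.

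Let $G$ be the closed subgroup of $O(g)$ generated by the $g$ reflections whose normals are the columns of $H^{1/2}$. The angle $\theta_{jk}$ between two of these normals satisfies $\cos\theta_{jk}=H_{jk}/(H_{jj}H_{kk})^{1/2}$. We denote by $w_G(\omega)$ the Haar average of $w(U\omega)$ over $U\in G$.

### 2.3 Phase-space description of the dual matrix

**1. Change of coordinates —** The substitution $x=H^{-1/2}t$ maps the cube to the parallelepiped $P=H^{-1/2}(0,1)^g$. The facets of $P$ are normal to the columns of $H^{1/2}$. We apply the associated unitary map and extend all functions by zero outside $P$. With $D=-i\nabla$,
$$\Gamma=1_Pf(D)1_P,\qquad f(\xi)=(\kappa^2+|\xi|^2)^{-\alpha},$$
and $\gamma_r^{(d)}=i^pm(D)\gamma_r$ inside $P$.

**2. Densities —** Fix $0<a<b<\infty$ and put $h=(V/L)^{1/g}$. Let $W=\{r:aL<r\le bL\}$, and let $\Pi$ project on the $\gamma_r$ with $r\in W$. On the range of $\Pi$, set $\Lambda=h^{-2\alpha}\Gamma$. We call a sequence of operators $\rho$, indexed by $L$, *admissible* if it is bounded in norm and $\rho=\Pi\rho\Pi$.

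For $z=(x,\eta)\in\mathbb R^{2g}$, consider the wave packet
$$e_z(y)=(\pi h)^{-g/4}\exp\{i\eta^\top y/h-|y-x|^2/(2h)\}.$$
The *density* $F_\rho$ is the weak-* limit in $L^\infty(\mathbb R^{2g})$ of $z\mapsto\langle\rho e_z,e_z\rangle$ as $L\to\infty$. To avoid repeated subsequences, this limit and those in Lemma 2.1 are taken along a fixed free ultrafilter. A numerical bound that holds for every such ultrafilter holds for the ordinary upper and lower limits.

The map $\rho\mapsto F_\rho$ is linear and positive, and $\|F_\rho\|_\infty\le\lim\|\rho\|$. Moreover, $F_\rho=0$ for $x\notin\bar P$. Write $s=|\eta|^g$ and $\omega=\eta/|\eta|$, and define on $P\times\mathbb R^g$
$$d\mu=\frac{dx\,d\eta}{(2\pi)^gV}=\frac{dx}{|P|}\,ds\,d\omega,\qquad \mathcal A=P\times\{a\le s\le b\}.$$

**Lemma 2.1** *Under Assumption 5.1, every admissible $\rho$ has the following properties.*

*a) For $\phi\in C_c^\infty(\mathbb R^g)$ and bounded continuous $\psi$,*
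$$\lim L^{-1}\operatorname{tr}\{\rho\,\phi\,\psi(hD)\}=\int F_\rho\,\phi(x)\psi(\eta)\,d\mu .$$

*b) $F_\rho$ vanishes outside $\mathcal A$, and $F_\Pi=1_{\mathcal A}$. For $\chi$ continuous on $(0,\infty)$,*
$$F_{\chi(\Lambda)\rho}=F_{\rho\chi(\Lambda)}=\chi(|\eta|^{-2\alpha})F_\rho .$$

*c) The explained variance satisfies*
$$\lim R_L^{-1}\operatorname{tr}(\rho M)=\beta\int F_\rho\,w(\omega)\,s^{-1-\beta}\,d\mu .$$

**3. Selections of eigenfunctions —** We call $F\in L^\infty(P\times\mathbb R^g)$ *billiard invariant* if $\eta^\top\nabla_xF=0$ in the sense of distributions, both inside $P$ and near each interior point of a facet. In the second case $F$ is extended by reflecting $x$ and $\eta$ in that facet. Informally, $F$ is constant along the trajectories of a billiard ball in $P$.

**Lemma 2.2** *Under Assumption 5.1, if an admissible $\rho$ is real and diagonal in the basis $\gamma_r$, then $F_\rho$ is billiard invariant.*

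**Lemma 2.3** *A billiard invariant function on $P\times\mathbb R^g$ agrees almost everywhere with a $G$-invariant function of $\eta$ alone.*

The three lemmas are proved in Appendices 5.2–5.4. They imply that a selection of eigenfunctions cannot favor one direction over another in the same orbit of $G$.

### 2.4 Asymptotic errors

For $1\le c\le\infty$, let
$$J(c)=\inf\Big\{\int wS^{-\beta}d\omega:\ 0<S\le c\ \text{a.e.},\ \int S\,d\omega\le1\Big\}. \tag{5}$$
The function $S$ describes how the $L$ terms are allocated among directions.

**Proposition 2.4** *Under Assumption 5.1, $e_{L,\lfloor cL\rfloor}/R_L\to J(c)$ for every $1\le c\le\infty$. In particular,*
$$e_L^\gamma/R_L\to[w]_1,\qquad e_L^\varphi/R_L\to[w]_q .$$
*Furthermore, $e_{L,\lfloor cL\rfloor}/e_L^\varphi\to1$ if and only if*
$$c\ge c^*=\frac{\max w^q}{\int w^q\,d\omega}. \tag{6}$$

The limit for $e_L^\varphi$ also follows from the eigenvalue asymptotics of Birman and Solomyak (1977). Our main result concerns the sorted expansion.

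**Proposition 2.5** *Under Assumption 5.1, for every choice of the eigenbasis,*
$$[w_G]_q\le\liminf_{L\to\infty}\frac{e_L^{\rm sort}}{R_L}\le\limsup_{L\to\infty}\frac{e_L^{\rm sort}}{R_L}\le[w]_1 . \tag{7}$$
*If in addition $w_G$ is constant, then*
$$\frac{e_L^{\rm sort}}{e_L^\gamma}\to1,\qquad\frac{e_L^{\rm sort}}{e_L^\varphi}\to\frac{[w]_1}{[w]_q}>1, \tag{8}$$
*and*
$$\frac1L\sum_{r\le L}\Big|\lambda_r^{p/\alpha}\|\gamma_r^{(d)}\|^2-[w]_1\Big|\to0. \tag{9}$$

By (9), outside a set of indices of density zero, the eigenvalue determines the derivative norm to first order. Sorting then has almost nothing to rearrange.

The condition on $w_G$ can be checked from $H$. We call $H$ *irreducible* if no permutation of the coordinates makes it block diagonal.

**Proposition 2.6** *The function $w_G$ is constant in each of the following cases.*

*a) $H$ is irreducible and $p=1$.*

*b) $H$ is irreducible and some $\theta_{jk}/\pi$ is irrational.*

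*c) $g=2$ and $2k\theta_{12}\notin\pi\mathbb Z$ for $k=1,\dots,p$.*

*In particular, for Lebesgue almost every $H$, statements (8) and (9) hold for all $d$, $\kappa$ and $\alpha$ satisfying Assumption 5.1.*

The propositions are proved in Appendices 5.5–5.7.

**Remark 2.7** For diagonal $H$, including the isotropic case, we have $w_G=w$. The bounds (7) then say no more than $e^\varphi_L\le e^{\rm sort}_L\le e^\gamma_L$, and we do not determine the effect of sorting.

**Remark 2.8** The failure in (8) comes from the boundary. If (3) is periodized, the trigonometric functions are eigenfunctions and their derivatives are orthogonal. In that basis $M$ is diagonal, so $e_L^{\rm sort}=e_L^\varphi$ for every $L$ and $H$.

### 2.5 Parallel to quantum ergodicity

Statement (9) is an analogue of the theorem of Shnirelman (1974) on Laplace eigenfunctions. Gérard and Leichtnam (1993) and Zelditch and Zworski (1996) extend that theorem to domains with ergodic billiards. The use of invariant phase-space limits comes from this literature. Marklof and Rudnick (2012) obtain equidistribution in position for rational polygons, and Christianson and Pezzi (2023) study norms of directional derivatives on right triangles.

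These results concern the Laplacian with local boundary conditions and do not cover $1_Pf(D)1_P$. Lemma 2.2 obtains the reflection law for this operator from commutators with translations parallel to a facet. It needs no description of the eigenfunctions near the boundary.

For rational polygons, Lemma 2.3 follows from Kerckhoff, Masur and Smillie (1986). OpenAI (2026) proves ergodicity for every triangle with an irrational angle. Appendix 5.4 combines an energy identity between velocity modes with a cutoff along long trajectories. This is the scheme we recall from the work on triangles, and we claim no credit for it. Energy identities of this type go back to Guillemin and Kazhdan (1980). We give a full proof, using Hermite modes, because we need the lemma as a tool in every dimension.

## 3 Application to second derivatives of surfaces

Grith et al. (2018) use $g=2$ and $d=(2,0)^\top$ to obtain state price densities from call prices. We evaluate our results for this derivative. The Matérn field serves as a benchmark here and is not a model of option prices.

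For every $H$, the weight $w$ is a multiple of $\cos^4$ of the angle to a fixed direction. Let $\alpha>3$, so that $q=1/(\alpha-2)$, and put $I_q=\pi^{-1}\int_0^\pi|\cos u|^{4q}du$. Then
$$\frac{[w]_1}{[w]_q}=\frac38\,I_q^{-1/q},\qquad c^*=I_q^{-1}.$$
By Proposition 2.6 c), conclusion (8) holds whenever $H_{12}/(H_{11}H_{22})^{1/2}\notin\{0,\pm2^{-1/2}\}$.

| $\alpha$ | $\lim e_L^{\rm sort}/e_L^\varphi$ | $c^*$ |
|---|---|---|
| $4$ | $3/2$ | $2$ |
| $6$ | $3\pi^4/128\approx2.28$ | $\pi/2$ |
| $\to\infty$ | $\to6$ | $\to1$ |

Table 1. Limiting constants for $g=2$ and $d=(2,0)^\top$. The middle column excludes the three values of the normalized off-diagonal entry listed above. In the last row, $L\to\infty$ is taken first.

For $\alpha=4$, the sorted expansion asymptotically needs 50% more terms than the direct one to reach the same error. Decomposing the first $2L$ differentiated components and keeping $L$ removes this loss.

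## 4 Conclusions

For sufficiently smooth Matérn fields on a cube of dimension at least two, differentiating the principal components loses a constant factor in the asymptotic mean squared error. For almost every anisotropy matrix, sorting by explained variance recovers none of this factor. A second spectral decomposition of $\lfloor c^*L\rfloor$ components recovers all of it, for every matrix, and uses only the loadings of the undifferentiated field. The exceptional matrices and the effect of estimation error remain to be studied.

## 5 Appendix

### 5.1 Assumptions summary and cited results

**Assumption 5.1** *We have $g\ge2$ and $p=|d|\ge1$. The field $X$ is centered with covariance (3), where $\kappa>0$, $H$ is symmetric positive definite and $\alpha>p+g/2$.*

We write $\|u\|_\nu=\|(\kappa^2+|D|^2)^{\nu/2}u\|$ for Sobolev norms on $\mathbb R^g$. Constants $C$ do not depend on $L$ or $r$. We fix a smooth $\vartheta$ with $0\le\vartheta\le1$ that equals one for $|\eta|\le1$ and zero for $|\eta|\ge2$. The following facts are used without proof.

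**(F1)** As $r\to\infty$, $\lambda_r\sim(V/r)^{2\alpha/g}$ (Widom, 1963).

**(F2)** There is one extension operator $E:H^\nu(P)\to H^\nu(\mathbb R^g)$ that is bounded for all $\nu\ge0$. Extension by zero is bounded for $\nu=1/4$ (Stein, 1970; Grisvard, 1985).

**(F3)** For $\phi\in C_c^\infty$, the commutator $[f(D),\phi]$ maps $H^\nu$ boundedly to $H^{\nu+2\alpha+1}$ for all $\nu$. Its difference from $\sum_j(D_j\phi)(\partial_jf)(D)$ maps $H^\nu$ boundedly to $H^{\nu+2\alpha+2}$ (Hörmander, 1985, Section 18.1).

**(F4)** For $\phi,\psi\in C_c^\infty$, both $[\phi,\psi(hD)]$ and
$$(2\pi h)^{-g}\int\phi(x)\psi(\eta)\,e_z\otimes e_z\,dz-\phi\,\psi(hD)$$
tend to zero in operator norm as $h\to0$ (Zworski, 2012, Chapters 4 and 13).

**(F5)** If the closed subgroup of $O(g)$ generated by a set of reflections is infinite and irreducible, it equals $O(g)$ (Eaton and Perlman, 1977).

### 5.2 Proof of Lemma 2.1

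**1. Bounds on the eigenfunctions —** Inside $P$, the function $\gamma_r$ equals $\lambda_r^{-1}f(D)\gamma_r$, whose $\|\cdot\|_\alpha$ norm is $\lambda_r^{-1/2}$. Interpolation with $\|\gamma_r\|=1$, using (F2), gives
$$\|\gamma_r\|_{H^\nu(P)}\le C\lambda_r^{-\nu/(2\alpha)},\qquad0\le\nu\le\alpha. \tag{10}$$
Taking $\nu=p$ and using (F1),
$$v_r\le C\lambda_r^{1-p/\alpha}\le Cr^{-1-\beta}. \tag{11}$$
Also by (F1), the spectrum of $\Lambda$ lies within $o(1)$ of the interval $\mathcal I=[b^{-2\alpha/g},a^{-2\alpha/g}]$. Finally, the trace norm of an admissible $\rho$ is $O(L)$.

**2. Proof of a) —** For $\psi\in C_c^\infty$, the claim follows from (F4) and the definition of $F_\rho$. By (10) and (F2),
$$\|1_{\{|hD|>R\}}\gamma_r\|\le CR^{-1/4},\qquad r\in W .$$
Hence replacing a bounded $\psi$ by $\psi\,\vartheta(\cdot/R)$ changes the normalized trace by $O(R^{-1/4})$. Uniform approximation on compact sets then gives a), once $F_\rho$ is known to have compact support. The next step shows this using only $\psi\in C_c^\infty$.

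**3. Proof of b) —** Let $\phi\in C_c^\infty(P)$ and $\psi\in C_c^\infty(\mathbb R^g\setminus\{0\})$. Since $\rho1_P=\rho$ and $1_P\phi=\phi$,
$$\rho\Lambda\,\phi\,\psi(hD)=h^{-2\alpha}\rho f(D)\phi\,\psi(hD).$$
By (F3), $\|[f(D),\phi]\psi(hD)\|\le Ch^{2\alpha+1}$. Moreover, $h^{-2\alpha}f(\eta/h)\to|\eta|^{-2\alpha}$ uniformly on the support of $\psi$. Taking traces yields $F_{\rho\Lambda}=|\eta|^{-2\alpha}F_\rho$, and taking adjoints yields the same for $\Lambda\rho$.

The formula in b) thus holds for polynomials $\chi$, and it implies
$$\|\chi(|\eta|^{-2\alpha})F_\rho\|_\infty\le C\max_{\mathcal I}|\chi| .$$
Apply this to high powers of the affine map from $\mathcal I$ onto $[-1,1]$. It follows that $F_\rho=0$ outside $\mathcal A$. The Weierstrass theorem now extends the formula to continuous $\chi$.

Part a), with $\phi=1$ on $P$ and $\psi=1$, gives $\int F_\Pi\,d\mu=b-a=\mu(\mathcal A)$. Since $0\le F_\Pi\le1$, we obtain $F_\Pi=1_{\mathcal A}$.

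**4. Proof of c) —** Put $\rho'=\Lambda^{1/2}\rho\Lambda^{1/2}$, so that $F_{\rho'}=|\eta|^{-2\alpha}F_\rho$. Because $Lh^{2(\alpha-p)}=\beta R_L$,
$$\frac{\operatorname{tr}(\rho M)}{\beta R_L}=\frac1L\operatorname{tr}\big[\rho'\,\{m(hD)E\Pi\}^*\,1_P\,\{m(hD)E\Pi\}\big]. \tag{12}$$
We make two replacements on the right.

First, let $m_R=m\,\vartheta(\cdot/R)$. For $r\in W$, (10) gives $\|m(hD)E\gamma_r\|\le C$ and $\|(m-m_R)(hD)E\gamma_r\|\le CR^{p-\alpha}$. Replacing $m$ by $m_R$ therefore changes (12) by $O(R^{p-\alpha})$.

Second, replace $1_P$ by $\phi^2$, where $\phi\in C_c^\infty(P)$ and $0\le\phi\le1$. In terms of the Hilbert-Schmidt norm, the change is at most
$$CL^{-1}\|(1_P-\phi^2)^{1/2}m_R(hD)\|_{HS}^2\le C_R\int_P(1-\phi^2)\,dx .$$

By (F4) and $\phi E=\phi$, the resulting expression is $L^{-1}\operatorname{tr}\{\rho'\phi^2m_R^2(hD)\}+o(1)$. Apply a), let $\phi\uparrow1_P$, and then let $R\to\infty$. The limit of (12) is $\int F_\rho|\eta|^{-2\alpha}m(\eta)^2d\mu$. Since $|\eta|^{-2\alpha}m(\eta)^2=w(\omega)s^{-1-\beta}$, this proves c). ∎

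### 5.3 Proof of Lemma 2.2

**1. Low frequencies —** The functions $\lambda_r^{-1/2}\gamma_r$ are orthonormal for $\|\cdot\|_{-\alpha}$ and supported in $\bar P$. For such distributions, the Sobolev norms are equivalent to those on a larger torus. Their embedding from $H^{-\alpha}$ into $H^{-\alpha-3/4}$ therefore has singular values $O(j^{-3/(4g)})$. Ky Fan's principle and $g\ge2$ give
$$\sum_{r\le n}\lambda_r^{-1}\|\gamma_r\|^2_{-\alpha-3/4}\le C\sum_{j\le n}j^{-3/(2g)}\le Cn^{1-3/(2g)}.$$
Consequently,
$$L^{-1}h^{-2\alpha-1}\sum_{r\in W}\|\gamma_r\|_{-\alpha-3/4}^2\le Ch^{1/2}. \tag{13}$$

**2. A commutator identity —** Let $\tau=\exp(iy^\top hD)$ be the translation by $hy$. We consider pairs $(\phi,y)$ of two kinds.

- (i) $\phi\in C_c^\infty(P)$, and $y$ is arbitrary.
- (ii) $\phi$ is smooth and supported in a closed ball that is centered on a facet and meets no other facet, and $y$ is parallel to that facet.

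In both cases $\phi\tau$ commutes with $1_P$ for small $h$. Since $\gamma_r$ is an eigenfunction of $\Gamma$,
$$0=\langle[\Gamma,\phi\tau]\gamma_r,\gamma_r\rangle=\langle[f(D),\phi]\tau\gamma_r,\gamma_r\rangle .$$
Multiply by $L^{-1}h^{-2\alpha-1}\rho_{rr}$ and sum over $W$. The remainder in (F3) contributes at most $C\|\gamma_r\|^2_{-\alpha-1}$ to each inner product. By (13),
$$L^{-1}h^{-2\alpha-1}\sum_j\operatorname{tr}\{\rho\,(\partial_j\phi)(\partial_jf)(D)\tau\}\to0. \tag{14}$$

Split the multiplier with $\vartheta(hD/\epsilon)$, where $\epsilon>0$ is small and fixed. For $h\le\epsilon$,
$$\|(\partial_jf)(D)\vartheta(hD/\epsilon)\tau\gamma_r\|_{\alpha+3/4}\le C(\epsilon/h)^{1/2}\|\gamma_r\|_{-\alpha-3/4}.$$
By duality and (13), this part contributes $O(\epsilon^{1/2})$ to (14). The rescaled multiplier of the other part converges uniformly to the bounded continuous function
$$-2\alpha\,\eta_j|\eta|^{-2\alpha-2}\{1-\vartheta(\eta/\epsilon)\}e^{iy^\top\eta}.$$
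Apply Lemma 2.1 a) and let $\epsilon\to0$. The same argument applies to $\chi(\Lambda)\rho$, which is also diagonal. By Lemma 2.1 b), we conclude that
$$\int F_\rho\,\psi(\eta)\,\eta^\top\nabla\phi(x)\,d\mu=0 \tag{15}$$
whenever $\psi$ is a continuous function of $|\eta|$ times $e^{iy^\top\eta}$.

**3. The reflection law —** In case (i), the Stone-Weierstrass theorem extends (15) to all continuous $\psi$. This is the required equation inside $P$.

In case (ii), the modulus and the tangential part of $\eta$ determine $\eta$ up to reflection. Thus (15) extends to all continuous $\psi$ that are even under the reflection.

Now extend $F_\rho$ across the facet and test against $\phi(x)\psi(\eta)$. Split both factors into even and odd parts. The terms of mixed parity vanish by symmetry, and each of the other two is twice an integral over $P$. The even-even term vanishes by case (ii). An odd $\phi$ is zero on the facet, so it is a limit in $W^{1,1}(P)$ of functions in $C_c^\infty(P)$. Since $F_\rho$ is bounded, the odd-odd term vanishes by case (i). ∎

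### 5.4 Proof of Lemma 2.3

**1. The doubled table —** We may assume that $F$ is real and $|F|\le1$. Let $\Sigma$ be the union of the closed faces of $P$ of codimension two. Gluing two copies of $\bar P\setminus\Sigma$ along their facets gives a flat manifold $\mathcal M$ of finite volume. Its charts are obtained by reflection, and the transition maps are Euclidean isometries.

By billiard invariance, $F$ defines a function on the tangent bundle with $ZF=0$, where $Z=\eta^\top\nabla$. In this subsection $\nabla$ and $\partial_j$ act on $x$. Norms refer to volume times the standard Gaussian measure in $\eta$.

Let $\ell(x)$ be the distance to $\Sigma$. The set $\{\ell\le\epsilon\}$ has volume at most $C\epsilon^2$. For some $c_0\in(0,1)$, the ball of radius $c_0\ell(x)$ about $x$ meets at most one facet, and so lies in one chart.

**2. An energy identity —** Write $u=\sum_{k\ge0}u_k$ for the decomposition into Hermite polynomials of degree $k$ in $\eta$, and set $u_{-1}=0$. Put $A_j=\partial/\partial\eta_j$ and $A_j^*=\eta_j-A_j$. Then
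$$Z=Z_++Z_-,\qquad Z_+=\sum_jA_j^*\partial_j,\qquad Z_-=\sum_jA_j\partial_j .$$
With $t_k=(k+2)^{-1/2}$, define
$$Bu=\sum_{k\ge0}t_k(Z_+u_{k-1}-Z_-u_{k+1}).$$
The operators $Z_\pm$ and $B$ do not depend on the chart. On degree $k$, the operators $A_j$ and $A_j^*$ have norm at most $(k+1)^{1/2}$. Hence, for each $x$,
$$\|Bu(x,\cdot)\|\le C\|\nabla u(x,\cdot)\|. \tag{16}$$

Let $u,v\in L^2$ be real and compactly supported in $x$, with $\nabla u,\nabla v,Zu,Zv\in L^2$. Set $N_k=\langle\nabla u_k,\nabla v_k\rangle$ and $N'_k=\langle Z_-u_k,Z_-v_k\rangle$. We claim that
$$\sum_{j,l}\langle A_l\partial_ju_k,A_j\partial_lv_k\rangle=N_k'.$$
For smooth $u_k,v_k$, the two integrands in $x$ differ by the divergence of the globally defined vector field with components
$$\sum_l\{(A_lu_k,A_j\partial_lv_k)-(A_ju_k,A_l\partial_lv_k)\},$$
where $(\cdot,\cdot)$ integrates over $\eta$. The general case follows by density.

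Let $C_{jl}=A_j\partial_l-A_l\partial_j$. Using the claim, $[A_l,A_j^*]=1_{\{j=l\}}$ and $\sum_jA_j^*A_ju_k=ku_k$, we get
$$\langle Z_+u_k,Z_+v_k\rangle=N_k+N_k',\qquad\sum_{j<l}\langle C_{jl}u_k,C_{jl}v_k\rangle=kN_k-N_k' .$$
Since $N_0'=0$, it follows that
$$\begin{aligned}\tfrac12\{\langle Zu,Bv\rangle+\langle Bu,Zv\rangle\}&=\sum_{k\ge0}t_k(N_{k-1}+N'_{k-1}-N'_{k+1})\\&=\sum_{k\ge0}\Big[\{(k+1)t_{k+1}-kt_{k-1}\}N_k+(t_{k-1}-t_{k+1})(kN_k-N_k')\Big].\end{aligned}$$
To justify the rearrangement, stop the first sum at $n$. The boundary terms are at most $C\sqrt n\sum_{k=n}^{n+1}\|\nabla u_k\|\|\nabla v_k\|$. They tend to zero along a subsequence, because $\sum_k\|\nabla u_k\|\|\nabla v_k\|<\infty$. The last series converges absolutely for the same reason.

Both coefficients in that series are positive, the first because $(k+1)^3>k^2(k+3)$. Let $\mathcal Eu$ collect all $\nabla u_k$ and all $C_{jl}u_k$ with $j<l$, multiplied by the square roots of their coefficients. Then
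$$\langle\mathcal Eu,\mathcal Ev\rangle=\tfrac12\{\langle Zu,Bv\rangle+\langle Bu,Zv\rangle\}. \tag{17}$$
The components of $\mathcal E$ have constant coefficients in $x$ and transform orthogonally between charts.

**3. Finite energy —** On $\{\ell\ge\epsilon\}$, let $F_\epsilon$ be the convolution of $F$ in $x$ with a radial mollifier of radius $c_0\epsilon/2$. Then $ZF_\epsilon=0$, $|F_\epsilon|\le1$ and $|\nabla F_\epsilon|\le C/\epsilon$. Locally in $L^2$, we have $F_\epsilon\to F$ and $\epsilon\nabla F_\epsilon\to0$. By boundedness,
$$\delta:=\epsilon+\epsilon\|\nabla F_\epsilon\|_{L^2(\ell>\epsilon)}\to0\qquad\text{as }\epsilon\to0 .$$

Let $\zeta(t)=\min\{1,(t-1)_+\}$ and $v=\zeta(\ell/\epsilon)F_\epsilon$. We have $|\nabla v|\le C/\epsilon$ and $\|\nabla v\|\le C\delta/\epsilon$. The function $Zv$ is supported in $\{\ell\le2\epsilon\}$ and bounded by $C|\eta|/\epsilon$. By (16) and (17),
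$$\|\mathcal Ev\|^2\le C\epsilon^{-2}\operatorname{vol}\{\ell\le2\epsilon\}\le C .$$
Since $v\to F$ in $L^2$, the distribution $\mathcal EF$ belongs to $L^2$.

Mollification commutes with $\mathcal E$ and is a contraction from $L^2$ to $L^2(\ell>\epsilon)$. Approximating $\mathcal EF$ by continuous, compactly supported sections, we therefore get
$$1_{\{\ell>2\epsilon\}}\mathcal Ev\to\mathcal EF\quad\text{strongly in }L^2. \tag{18}$$

**4. A cutoff along trajectories —** Put $T=\delta/\epsilon$. Let $x(t)$ be the geodesic with initial data $(x,\eta)$, on its maximal interval of existence, and define
$$1-\chi(x,\eta)=\sup_t\,(1-|t|/T)_+\big\{1-\zeta\big(\ell(x(t))/(3\epsilon)\big)\big\}.$$
Then $0\le\chi\le1$, and $\chi=0$ where $\ell\le3\epsilon$. Along the flow, $\chi$ is Lipschitz with constant $1/T$.

For fixed $\eta$, the function $\chi$ is locally Lipschitz in $x$ with constant $1/(3\epsilon)$. Indeed, in either time direction the supremum may be stopped at the first visit to $\{\ell\le3\epsilon\}$. Until then, a geodesic with the same velocity and a starting point displaced by $|y|\le c_0\epsilon$ exists and stays within distance $|y|$, by flatness. Comparing the two suprema, and then exchanging the two geodesics, gives the bound.

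If $\chi<1$, the geodesic enters $\{\ell<6\epsilon\}$ at a time $|t|<T$. It then lies in $\{\ell<7\epsilon\}$ at one of the times $i\epsilon/|\eta|$, with $i$ an integer and $|i|\le T|\eta|/\epsilon$. For each fixed speed, the flow preserves Liouville measure where it is defined. Hence $\{\chi<1\}$ has measure at most $C\epsilon^2(1+T/\epsilon)\le C\delta$. Outside this set, $\nabla\chi=0$ almost everywhere.

For $u=\chi F_\epsilon$, these facts give $u\to F$ in $L^2$ and
$$\|Zu\|\le C\epsilon\,\delta^{-1/2},\qquad\|\nabla u\|\le C\delta^{1/2}/\epsilon .$$
By (16) and (17), $\|\mathcal Eu\|\le C$. Thus $\mathcal Eu\to\mathcal EF$ weakly.

**5. Conclusion —** The functions $Bu$ and $Zv$ have disjoint supports in $x$. So (17) gives
$$|\langle\mathcal Eu,\mathcal Ev\rangle|\le C\|Zu\|\,\|\nabla v\|\le C\delta^{1/2}\to0 .$$
On the other hand, $\mathcal Eu$ is supported in $\{\ell\ge3\epsilon\}$. By (18) and weak convergence, the same inner product tends to $\|\mathcal EF\|^2$. Hence $\mathcal EF=0$, and $\nabla F_k=0$ on $\mathcal M$ for every $k$.

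Inside $P$, this says that $F$ depends only on $\eta$. Across a facet, it says that $F$ is invariant under the corresponding reflection. The action of $O(g)$ on $L^2$ is continuous, so $F$ is invariant under $G$. ∎

### 5.5 Proof of Proposition 2.4

**1. The unsorted tail —** Apply Lemma 2.1 c) to $\rho=\Pi$, and let $b\to\infty$ using (11). For every $a>0$,
$$R_L^{-1}\sum_{r>aL}v_r\to[w]_1a^{-\beta}. \tag{19}$$
From now on $K=\lfloor cL\rfloor$ and $0<a<1$. We take $b=c$ if $c$ is finite, and an arbitrary finite $b>1$ otherwise.

**2. Lower bound —** Let $0\le\rho\le\Pi$ with $\operatorname{tr}\rho\le L$, and set
$$S(\omega)=a+\int_a^b\!\int_PF_\rho\,\frac{dx}{|P|}\,ds .$$
Since $0\le F_\rho\le1$ and $\int F_\rho\,d\mu\le1$, we have $a\le S\le b$ and $\int S\,d\omega\le1+a$. The function $s^{-1-\beta}$ is decreasing, so Lemma 2.1 c) gives
$$\lim R_L^{-1}\operatorname{tr}\{(\Pi-\rho)M\}\ge\int w\,(S^{-\beta}-b^{-\beta})\,d\omega. \tag{20}$$

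Choose $\rho$ to project on the leading $\min(L,\#W)$ eigenvectors of $\Pi M\Pi$ in the range of $\Pi$. By (2) and eigenvalue interlacing,
$$e_{L,K}\ge\sum_{r>K}v_r+\operatorname{tr}\{(\Pi-\rho)M\}.$$
The function $S/(1+a)$ is feasible in (5). From (19) and (20),
$$\liminf e_{L,K}/R_L\ge(1+a)^{-\beta}J(c)-[w]_1(b^{-\beta}-c^{-\beta}).$$
Let $a\to0$ and, if $c=\infty$, let $b\to\infty$.

**3. Upper bound —** Let $\psi(\eta)$ be smooth and supported in $\{a<s<b\}$, with $0\le\psi\le1$ and $\int\psi\,d\mu\le1-a$. Put $\rho_0=1_P\psi(hD)1_P$ and $\rho=\Pi\rho_0\Pi$. Then
$$\operatorname{tr}\rho\le\operatorname{tr}\rho_0=L\int\psi\,d\mu .$$
Because $F_\Pi=1_{\mathcal A}$, Lemma 2.1 a) shows that $\operatorname{tr}\rho_0-\operatorname{tr}\rho=o(L)$. This difference equals $\|(1-\Pi)\rho_0^{1/2}\|_{HS}^2$. The trace norm of $\rho-\rho_0$ is therefore at most
$$2\|(1-\Pi)\rho_0^{1/2}\|_{HS}\,\|\rho_0^{1/2}\|_{HS}=o(L).$$
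It follows that $\langle(\rho-\rho_0)e_z,e_z\rangle\to0$ in $L^1(dz)$. Also $\langle\rho_0e_z,e_z\rangle\to1_P(x)\psi(\eta)$ almost everywhere. Hence $F_\rho=1_P\psi$.

The operator $\Pi_{\lfloor aL\rfloor}+\rho$ is feasible in (2). By Lemma 2.1 c) and (19),
$$\limsup e_{L,K}/R_L\le\beta\int_{\mathcal A}(1-\psi)\,w\,s^{-1-\beta}d\mu+[w]_1b^{-\beta}.$$
Given $S$ feasible in (5), let such $\psi$ approximate in $L^1(\mu)$ the indicator of $\{a<s<\min(b,(1-a)S)\}$. We obtain
$$\limsup e_{L,K}/R_L\le\int w\,\min\{b,(1-a)S\}^{-\beta}d\omega .$$
Let $a\to0$ and, if $c=\infty$, let $b\to\infty$. Taking the infimum over $S$ gives the bound $J(c)$.

**4. The variational problem —** Since $\beta q=1-q$, Hölder's inequality gives, for any $u\ge0$,
$$\int u^q\,d\omega\le\Big(\int uS^{-\beta}d\omega\Big)^q\Big(\int S\,d\omega\Big)^{1-q}. \tag{21}$$
Thus a feasible $S$ has $\int wS^{-\beta}d\omega\ge[w]_q$, with equality exactly for $S=w^q/\int w^q\,d\omega$. This function is feasible if and only if $c\ge c^*$.

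It remains to see that the infimum in (5) is attained for finite $c$. For $c=1$ the minimizer is $S=1$, so $J(1)=[w]_1$. For $1<c<\infty$ it is $S=\min(c,tw^q)$, with $t$ chosen so that $\int S\,d\omega=1$. Indeed, this $S$ minimizes $wS^{-\beta}+\beta t^{-1/q}S$ pointwise over $(0,c]$. Hence $J(c)>[w]_q$ for $c<c^*$. ∎

### 5.6 Proof of Proposition 2.5

**1. Proof of (7) and (8) —** The upper bound follows from $e_L^{\rm sort}\le e_L^\gamma$ and (19).

For the lower bound, let $I$ attain the minimum in (1), and let $\rho$ project on the $\gamma_r$ with $r\in I\cap W$. Then $e_L^{\rm sort}\ge\operatorname{tr}\{(\Pi-\rho)M\}$. By Lemmas 2.2 and 2.3, the function $S$ in (20) is $G$-invariant. Using (21) with $u=w_G$,
$$\int wS^{-\beta}d\omega=\int w_GS^{-\beta}d\omega\ge(1+a)^{-\beta}[w_G]_q .$$
Letting $a\to0$ and $b\to\infty$ in (20) proves (7). A constant $w_G$ equals $[w]_1$, so (8) follows from (7) and Proposition 2.4.

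**2. Proof of (9) —** Put $y_r=\lambda_r^{p/\alpha}\|\gamma_r^{(d)}\|^2$, which is bounded by (11). Take $b=1$, and let $\rho$ be diagonal with $\rho_{rr}=\operatorname{sign}(y_r-[w]_1)$ for $r\in W$. By Lemma 2.1 b) and c),
$$\frac1L\sum_{r\in W}\rho_{rr}y_r=\frac{\operatorname{tr}(\Lambda^{p/\alpha-1}\rho M)}{\beta R_L}\to\int F_\rho\,w\,d\mu .$$
Since $F_\rho$ is $G$-invariant, we may replace $w$ by $w_G=[w]_1$ in this integral. By Lemma 2.1 a), the result is also the limit of $[w]_1L^{-1}\sum_{r\in W}\rho_{rr}$. Subtracting, we get $L^{-1}\sum_{r\in W}|y_r-[w]_1|\to0$. The indices $r\le aL$ contribute $O(a)$, and $a$ is arbitrary. ∎

### 5.7 Proof of Proposition 2.6

A subspace that is invariant under a reflection either contains its normal or is orthogonal to it. Two nonorthogonal normals must fall in the same case. If $H$ is irreducible, all $g$ normals therefore fall in the same case. They span $\mathbb R^g$, so $G$ is irreducible.

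In case a), $w_G$ is a $G$-invariant quadratic form. Its eigenspaces are invariant, so it is a multiple of $|\omega|^2$.

In case b), the product of two generating reflections is a rotation by $2\theta_{jk}$, which has infinite order. By (F5), $G=O(g)$.

In case c), $w_G$ is a linear combination of the functions $e^{2iku}$, $|k|\le p$, of the polar angle $u$. It is invariant under the rotation by $2\theta_{12}$, which multiplies the $k$-th coefficient by $e^{4ik\theta_{12}}$. This factor differs from one for $0<|k|\le p$, so only the constant term remains.

Finally, b) fails only on countably many hypersurfaces in the space of positive definite matrices, and these form a null set. ∎

## References

Ali, M. and Nouy, A. (2020). Singular value decomposition in Sobolev spaces: Part I. arXiv:1809.11001.

Birman, M. Sh. and Solomyak, M. Z. (1977). Asymptotic behavior of the spectrum of pseudodifferential operators with anisotropically homogeneous symbols. *Vestnik Leningrad. Univ.* 13.

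Christianson, H. and Pezzi, D. (2023). Energy distribution for Dirichlet eigenfunctions on right triangles. arXiv:2301.03555.

Dai, X., Müller, H.-G. and Tao, W. (2018). Derivative principal component analysis for representing the time dynamics of longitudinal and functional data. *Statistica Sinica* 28. arXiv:1707.04360.

Eaton, M. L. and Perlman, M. D. (1977). Generating O(n) with reflections. *Pacific J. Math.* 73.

Gérard, P. and Leichtnam, É. (1993). Ergodic properties of eigenfunctions for the Dirichlet problem. *Duke Math. J.* 71.

Grisvard, P. (1985). *Elliptic Problems in Nonsmooth Domains.* Pitman.

Grith, M., Härdle, W. K., Kneip, A. and Wagner, H. (2018). Functional principal component analysis for derivatives of multivariate curves. *Statistica Sinica* 28. Author order and numbering follow the preprint.

Guillemin, V. and Kazhdan, D. (1980). Some inverse spectral results for negatively curved 2-manifolds. *Topology* 19.

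Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators III.* Springer.

Kerckhoff, S., Masur, H. and Smillie, J. (1986). Ergodicity of billiard flows and quadratic differentials. *Ann. of Math.* 124.

Liu, B. and Müller, H.-G. (2009). Estimating derivatives for samples of sparsely observed functions, with application to online auction dynamics. *J. Amer. Statist. Assoc.* 104.

Marklof, J. and Rudnick, Z. (2012). Almost all eigenfunctions of a rational polygon are uniformly distributed. *J. Spectral Theory* 2.

OpenAI (2026). Ergodicity of triangular billiards with an irrational angle. Preprint, github.com/openai/math.

Rademacher, D. C. (2026). Sobolev-Mercer expansions and applications to stochastic processes. arXiv:2606.30786.

Shnirelman, A. I. (1974). Ergodic properties of eigenfunctions. *Uspekhi Mat. Nauk* 29.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press.

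Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* 109.

Zelditch, S. and Zworski, M. (1996). Ergodicity of eigenfunctions for ergodic billiards. *Comm. Math. Phys.* 175.

Zworski, M. (2012). *Semiclassical Analysis.* American Mathematical Society.
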